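\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\ave}{\mathbf{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\bo}{\beta^{\circ}}

\title{\large Consistency and breakdown of BIC-type criteria\\ in contaminated high-dimensional regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard criteria for tuning a sparse regression with $P\gg n$ variables carry a penalty that grows with $\log P$. We show that, for SCAD- and MCP-type estimators, the dimension plays the opposite role. Take a smooth loss with bounded influence, evaluate it at the regularized estimate, and charge $a_n\gg\log\log n$ per variable. Under regularity conditions, the criterion selects the oracle estimator from all sparse stationary points, even if a fraction $r\le c\sqrt{(a_n+\log P)/n}$ of the responses comes from arbitrary distributions. In the normal linear model it can be made to fail once $r$ exceeds a larger multiple of the same quantity. Thus the BIC penalty $\log n$ needs no correction when $P=\exp(n^l)$, for any $l<1$, and its tolerance of outliers \emph{increases} with the number of unnecessary variables. For the density power divergence with parameter $\alpha$ and incoherent $\pm1$ designs, the exact breakdown rate is $\sqrt{2e\alpha}\,(1+2\alpha)^{-3/4}\sqrt{(\log P)/n}$. The main tool is an inequality for the gaps between the largest coordinates of a sum of independent random vectors. It does not depend on the dimension, the correlations or the distributions of the summands.
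\end{abstract}

\section{Introduction}

A regularization method produces a list of models, one for each value of its regularization parameter, and an information criterion is the usual means of choosing from the list. Let $x_1,\dots,x_n\in\mathbb R^P$ be fixed explanatory vectors, forming the rows of $X$. Let $\bs$ be a coefficient vector with support $J$ of size $s$. We observe independent responses
\begin{equation}\label{eq:model}
Y_i\sim\Psi_i=(1-r)\,G_i+r\,\Xi_i\qquad(i=1,\dots,n),
\end{equation}
where $G_i$ is the distribution of interest, for example $\mathrm N(x_i^\top\bs,\sigma^2)$. The outlier distributions $\Xi_i$ are arbitrary and may depend on $\bs$ and on the whole design. We study two obstacles to recovering $J$: the dimension and the outliers.

Consider the dimension first. The BIC \cite{schwarz} tunes the SCAD estimator \cite{fanli} consistently when $P$ is fixed \cite{wlt}, and a modified BIC does so when $P$ diverges but stays below $n$ \cite{wll}. For exponentially large $P$, the available guarantees ask for much more. The extended BIC \cite{chen} adds a multiple of $\log P$ per variable. Fan and Tang \cite{fantang} require the penalty to outgrow a power of $\log P$, and Wang, Kim and Li \cite{wkl} use $C_n\log P$ with $C_n\to\infty$. The last two papers evaluate the criterion at the regularized estimate, but their proofs bound it below by its value at the unpenalized refit. This step discards the shrinkage. For the LASSO with Gaussian noise, shrinkage is known to offset the cost of searching, both in expectation \cite{zht,tibs} and when the first unnecessary variable enters \cite{lockhart}; see also \cite{ghv}. Our first aim is: (i) to decide whether consistent tuning requires a dimension-dependent penalty at all, without assuming a particular noise distribution.

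Next consider the outliers. Kurata \cite{kurata} replaced the log-likelihood in the BIC by a robust divergence, such as the Basu--Harris--Hjort--Jones (BHHJ) or density power divergence \cite{bhhj}, and called the result the DBBC. Kurata and Hirose \cite{kh} added a $\log P$ term to obtain the E-DBBC, with the goal of being robust and consistent simultaneously. Their two guarantees are separate, however. Robustness is boundedness of a second-order expansion of the criterion in $r$. Consistency is established at $r=0$, against one competing model at a time. It remained open whether either criterion selects $J$ when outliers are actually present. Our second aim is: (ii) to find the largest contamination rate under which it does.

Both questions have a single answer. For a criterion that charges $a_n\gg\log\log n$ per variable, the largest tolerable contamination rate is of order
\begin{equation}\label{eq:delta}
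\delta_n=\sqrt{\frac{a_n+\log P}{n}}.
\end{equation}
The customary requirement $a_n\gtrsim\log P$ is therefore replaced by $a_n+\log P\gtrsim nr^2$, in which the dimension stands on the same side as the penalty. The reason is that the largest scores of the unnecessary variables are crowded together. None of these variables can acquire a sizeable coefficient before many others have entered, and each one that enters is charged $a_n$. To mislead the criterion, the outliers must lift a score above this crowd, whose height grows with $P$.

Section \ref{sec:setting} describes the estimators and the criteria. Section \ref{sec:main} states the results on consistency, breakdown and crowding. Section \ref{sec:num} compares them with published simulations, and Section \ref{sec:disc} discusses their scope. The regularity conditions and all proofs are in the Appendix.

\section{Folded concave regularization and BIC-type criteria}\label{sec:setting}

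\subsection{Losses with bounded influence}

For a loss $\rho(y,t)$, put
\[
L(\beta)=\frac1n\sum_{i=1}^n\rho(Y_i,x_i^\top\beta),\qquad g(\beta)=-\nabla L(\beta).
\]
We allow losses that are bounded or convex in $t$ and have three bounded derivatives in $t$. The main example is the BHHJ loss for the normal linear model, with fixed $\alpha,\sigma>0$. Up to an additive constant it is
\begin{equation}\label{eq:bhhj}
\rho(y,t)=-\frac{1+\alpha}{\alpha}\,(2\pi\sigma^2)^{-\alpha/2}\exp\Big\{-\frac{\alpha(y-t)^2}{2\sigma^2}\Big\}.
\end{equation}
Smooth versions of Huber's loss and the negative logistic log-likelihood are also included. The $G_i$ need not belong to a parametric family. They may be discrete or heavy-tailed, and they may vary with $i$.

\subsection{The candidates and the oracle estimator}

Let $p_\lambda$, $\lambda>0$, be penalties on $[0,\infty)$ with $p_\lambda(0)=0$. We assume that $p_\lambda'$ is non-increasing and $\mu$-Lipschitz, that $p_\lambda'(0)=\lambda$, and that $p_\lambda'(t)=0$ for $t\ge b\lambda$. The SCAD has $\mu=1/(b-1)$ and the MCP \cite{zhang} has $\mu=1/b$. A vector $\beta$ is \emph{stationary} for $L(\beta)+\sum_jp_\lambda(|\beta_j|)$ if
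\begin{equation}\label{eq:kkt}
g_j(\beta)=p_\lambda'(|\beta_j|)\,\sign(\beta_j)\ \text{ when }\beta_j\ne0,\qquad |g_j(\beta)|\le\lambda\ \text{ when }\beta_j=0 .
\end{equation}
Write $\nu(\beta)$ for the number of non-zero entries of $\beta$. As in \cite{fantang,wkl,kh}, we consider models up to a size $S\ge s$, which may diverge. The candidate set is
\[
\mathcal C=\{\beta:\ \beta\text{ is stationary for some }\lambda>0,\ \nu(\beta)\le S,\ \|\beta\|_\infty\le n\}.
\]
It involves the whole continuum of $\lambda$ and all local solutions. We minimize over $\mathcal C$ the criterion
\begin{equation}\label{eq:ic}
\IC(\beta)=2nL(\beta)+a_n\,\nu(\beta).
\end{equation}
With the loss \eqref{eq:bhhj}, this is the DBBC when $a_n=\log n$, and the E-DBBC when $a_n=\log n+2(1-\gamma)\log P$.

The \emph{oracle estimator} $\bo$ minimizes $L$ among vectors that are supported in $J$ and satisfy $\|\beta\|_\infty\le n$. The first assertion below is a version of the familiar oracle property (compare \cite{fanli,loh}). The second shows that an argument based on refitting cannot avoid a penalty of order $\log P$.

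\begin{proposition}\label{prop:oracle}
Suppose that Assumption \ref{ass} holds, $r\le\delta_n$ and $a_n\le\log P$. With probability tending to one, $\bo$ is unique, has support $J$ and belongs to $\mathcal C$. Moreover, with probability tending to one, refitting with one suitable unnecessary variable lowers $2nL$ by at least $c\log P$, for a constant $c>0$.
\end{proposition}

\section{Selection consistency and breakdown under contamination}\label{sec:main}

Assumption \ref{ass} is stated in Appendix \ref{app:cond}. In brief, the design is bounded and well conditioned on sparse vectors, the curvature of the loss exceeds the concavity $\mu$, we have $S\delta_n\to0$, and the non-zero coefficients are at least a constant multiple of $\delta_n$ in absolute value.

\subsection{Consistency without a dimension-dependent penalty}

The following theorem achieves aim (i) and the positive half of aim (ii).

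\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, there are positive constants $c_0,c,C$, depending only on $K,\kappa,b$, with the following property. If $r\le c_0\delta_n$, then for all large $n$ and all $\Xi_1,\dots,\Xi_n$,
\begin{align*}
&\prob\{\bo\text{ has support }J\text{ and is the unique minimizer of }\IC\text{ over }\mathcal C\}\\
&\qquad\ge1-C\log(2S)\,e^{-ca_n}-CP^{-c}.
\end{align*}
In particular, the criterion is selection consistent if $a_n/\log\log n\to\infty$.
\end{theorem}

The conclusion passes to any computed path or grid in $\mathcal C$ that contains $\bo$. In the regime considered in \cite{kh}, we obtain the following.

\begin{corollary}\label{cor}
Let $\log P\asymp n^l$ with $0<l<1$, and let $S=o(n^{(1-l)/2})$. Suppose that (A-1)--(A-4) hold and that the non-zero $|\bs_j|$ are bounded away from zero and infinity. Then the DBBC, and the E-DBBC with any $\gamma\in(0,1)$, are selection consistent uniformly over all contaminations with $r\le c\,n^{-(1-l)/2}$, for a constant $c>0$.
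\end{corollary}

\subsection{The breakdown rate}

The order $\delta_n$ cannot be improved.

\begin{theorem}\label{thm:converse}
Let $G_i=\mathrm N(x_i^\top\bs,\sigma^2)$ and use the loss \eqref{eq:bhhj}. Suppose that Assumption \ref{ass} holds, $s<S$, $a_n/\log\log n\to\infty$ and $r\ge C_0K\delta_n/\sigma$. For every $j\notin J$ there are outlier distributions under which the criterion selects $J\cup\{j\}$ with probability tending to one.

The resulting law of the data is also an $r$-contamination of the normal model with coefficient vector $\bs+C_0\delta_ne_j$, where $e_j$ is the $j$th unit vector. Hence no procedure is consistent at both coefficient vectors for all outlier distributions.
\end{theorem}

The DBBC thus breaks down at a rate of order $\sqrt{(\log n)/n}$ when $P$ is polynomial in $n$, but only at a rate of order $n^{-(1-l)/2}$ when $P=\exp(n^l)$. For signals at the level $C_0\delta_n$, its tolerance is of the best order that any method can have. For nearly orthogonal sign designs we can also identify the constant.

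\begin{theorem}\label{thm:sharp}
Let $G_i=\mathrm N(x_i^\top\bs,\sigma^2)$, use the loss \eqref{eq:bhhj}, and suppose that
\[
w:=(1+\alpha)^{-1/2}(2\pi)^{-\alpha/2}\sigma^{-\alpha-2}>\mu .
\]
Let $x_{ij}\in\{-1,1\}$ and $\varrho:=\max_{j\ne k}|n^{-1}\sum_ix_{ij}x_{ik}|=o(1/S)$. Suppose that (A-5) holds, $s<S$, $a_n/\log\log n\to\infty$ and $a_n+\log n=o(\log P)$. Put
\[
r_n^\ast=\frac{\sqrt{2e\alpha}}{(1+2\alpha)^{3/4}}\sqrt{\frac{\log P}{n}},
\]
and fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $r\le(1-\eta)r_n^\ast$, the criterion selects $J$ with probability tending to one, uniformly over the outlier distributions.
\item[(b)] If $r\ge(1+\eta)r_n^\ast$, there are outlier distributions under which it selects $J$ with probability tending to zero.
\end{enumerate}
\end{theorem}

Under (A-5), a matrix of independent random signs satisfies the condition on $\varrho$ with probability tending to one. The threshold equals $\sqrt{2(\log P)/n}$ divided by the self-standardized gross-error sensitivity \cite{hampel} of the loss. It does not depend on $a_n$ or on the choice between the SCAD and the MCP. Its constant is about $0.64$ at $\alpha=0.1$, and attains its maximum, about $1.02$, at $\alpha=1$.

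\subsection{On the spacings of the largest scores}

Gaussian approximations for maxima, such as \cite{cck}, require $\log P$ to be a small power of $n$, so they do not cover Corollary \ref{cor}. We use the following inequality instead. It allows a bias and a nonlinear remainder, both of which may be much larger than the gaps being bounded.

\begin{theorem}\label{thm:gap}
Let $Y=(Y_1,\dots,Y_n)$ have independent real coordinates. Let $c_i\ge0$ satisfy $\sum_ic_i^2\le1$, and put $d(y,y')=\sum_ic_i1\{y_i\ne y_i'\}$. Let $Z_1,\dots,Z_p$ be measurable functions on a Borel set $E\subset\mathbb R^n$ such that, for all $j$ and all $y,y'\in E$,
\[
|Z_j(y)-Z_j(y')|\le d(y,y'),\qquad |Z_j(y)|\le B+\Big|\sum_if_{ij}(y_i)\Big|,
\]
where $|f_{ij}|\le c_i$ and $\ave f_{ij}(Y_i)=0$. Let $Z_{(1)}\ge Z_{(2)}\ge\cdots$ be the ordered values of the $|Z_j(Y)|$. Then, for $1\le k\le p/2$ and $0<h\le x$,
\[
\prob\{Y\in E,\ Z_{(k)}\ge B+x,\ Z_{(k)}-Z_{(2k)}\ge h\}\le22\,e^{-xh/5}.
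\]
\end{theorem}

At height $x$ above the bias, the number of scores therefore doubles within a distance of order $1/x$, as it does for independent normal variables. The closest earlier result is the exponential limit of $Z_{(1)}(Z_{(1)}-Z_{(2)})$ for Gaussian vectors, due to Lockhart, Taylor, Tibshirani and Tibshirani \cite{lockhart}. Their proof also sums over the identity of the largest coordinate, but it relies on Gaussian conditioning. We use a change of measure and a coupling in Hamming distance, in the spirit of \cite{marton}, followed by the random sampling device of Clarkson and Shor \cite{cs}. Anti-concentration bounds for order statistics, such as \cite{kozbur}, address a different question and do not bound the gaps from above.

\subsection{On least squares}

The squared loss has unbounded influence. When there are no outliers, the weights $c_i$ in Theorem \ref{thm:gap} nevertheless allow us to treat it, and hence the ordinary BIC.

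\begin{proposition}\label{prop:ls}
Let $Y_i=x_i^\top\bs+\epsilon_i$, where the $\epsilon_i$ are independent copies of a fixed symmetric variable with variance $\sigma^2\in(0,\infty)$, and let $\rho(y,t)=(y-t)^2/2$. Suppose that (A-3)--(A-5) hold, with $C_0$ now depending also on the error law. Then \eqref{eq:ic} is selection consistent whenever $a_n/\log\log n\to\infty$.
\end{proposition}

\section{Relation to published numerical examples}\label{sec:num}

We have not run new simulations, but those in \cite{kh} are suggestive. For $(n,P)=(200,1000)$, each of the $995$ unnecessary variables lowers the \emph{refitted} BIC with probability $\prob(\chi_1^2>\log200)\approx0.021$, so about $21$ of them do so on average. Yet the BIC evaluated at the regularized estimate found the true model in $94\%$ of the uncontaminated trials. The DBBC with $\alpha=0.1$ did so in $85$--$87\%$ of the trials at every contamination rate tried. Those experiments use a one-step approximation to the SCAD, so they illustrate the mechanism without being an instance of our theorems.

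The bound in Theorem \ref{thm:main} decreases only as a small power of $n$ when $a_n=\log n$, and it concerns models of size at most $S$. It therefore does not exclude the over-selection by BIC-tuned SCAD reported in \cite{fantang,ghv}. A larger penalty can be preferable in finite samples.

\section{Discussion}\label{sec:disc}

Under our conditions, the $\log P$ term is needed only if the selected models are refitted. When the criterion is evaluated at the regularized estimate, unnecessary variables protect it against outliers. Variables have been added deliberately in order to estimate false selection rates \cite{wbs}; here the protection arises without knowing which variables are unnecessary. It has a price, since the signal strength we require also grows with $\delta_n$.

Several questions remain. We do not know whether $a_n\to\infty$ alone suffices when $S$ diverges. The exact constant has been found only for incoherent sign designs. We treat $\sigma$ in \eqref{eq:bhhj} as given. Finally, our results concern stationary points of the folded concave objective. They do not cover the one-step adaptive LASSO of \cite{kh}, or the further terms in the GE-DBBC of that paper.

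\appendix

\section{On the regularity conditions}\label{app:cond}

The responses take values in a Borel subset of $\mathbb R$. Put
\[
\rho_i(t)=\rho(Y_i,x_i^\top\bs+t),\qquad w_i=\ave_{G_i}\rho_i''(0),\qquad D=\frac1n\sum_iw_ix_ix_i^\top .
\]
Define
\[
\tilde x_{ij}=x_{ij}-x_{iJ}^\top D_{JJ}^{-1}D_{Jj}\quad(j\notin J),\qquad \tilde x_{ij}=(D_{JJ}^{-1}x_{iJ})_j\quad(j\in J).
\]
By construction,
\begin{equation}\label{eq:orth}
\frac1n\sum_iw_i\tilde x_{ij}x_{ik}=1\{j=k\}\qquad(1\le j\le P,\ k\in J).
\end{equation}

\begin{assumption}\label{ass}
The following hold for constants $K\ge1$ and $\kappa>0$.
\begin{description}
\item[(A-1)] The first three derivatives of $\rho$ in $t$ are bounded in absolute value by $K$. Either $|\rho|\le K$, or $\rho$ is convex in $t$.
\item[(A-2)] Under $G_i$ we have $\ave\rho_i'(0)=0$, $\Var\,\rho_i'(0)\ge\kappa$, and $\ave\{\rho_i(t)-\rho_i(0)\}\ge\kappa\min(t^2,1)$ for all $t$.
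\item[(A-3)] There is a sequence $S'$ with $S'/S\to\infty$ such that $n^{-1}\|Xv\|_2^2\le K$ and $v^\top Dv\ge\mu+\kappa$ for all unit vectors $v$ with $\nu(v)\le S'$.
\item[(A-4)] $|x_{ij}|\le K$ and $|\tilde x_{ij}|\le K$ for all $i,j$.
\item[(A-5)] $P\ge n$, $1\le s\le S$, $S\delta_n\to0$, and $C_0\delta_n\le|\bs_j|\le n/2$ for $j\in J$. Here $C_0$ is a sufficiently large constant depending only on $K,\kappa,b$.
\end{description}
\end{assumption}

The loss \eqref{eq:bhhj} satisfies (A-1). With normal errors it satisfies (A-2), because $\ave_{G_i}\rho_i(t)$ is a negative constant times $\exp[-\alpha t^2/\{2\sigma^2(1+\alpha)\}]$. In this case every $w_i$ equals the constant $w$ of Theorem \ref{thm:sharp}. The logistic model satisfies (A-1) and (A-2) when $\max_i|x_i^\top\bs|$ is bounded.

Condition (A-3) combines the sparse Riesz and sparse convexity conditions of \cite{zhang}. Since $|w_i|\le K$, it also gives $n^{-1}\|Xv\|_2^2\ge\kappa/K$ and $v^\top Dv\le K^2$ for the same vectors $v$. The second part of (A-4) follows from the first, with a larger $K$, if the rows of $D_{JJ}^{-1}$ and $D_{J^cJ}D_{JJ}^{-1}$ have bounded $\ell_1$ norms. This is automatic for bounded $s$. The bound need not be below one, so no irrepresentable condition is imposed. Sparse convexity and the bound on $\tilde x_{ij}$ are not among the conditions of \cite{kh}.

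\section{Proofs of theorems}

We write $a=a_n$ and $\delta=\delta_n$, and $\|\cdot\|$ is the Euclidean norm. Expectations are taken under \eqref{eq:model}. The constants $c,C$ may change from line to line. All statements are for large $n$ and are uniform in the $\Xi_i$.

\subsection{The spacing inequality}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Let $\Psi=\bigotimes_i\Psi_i$ be the law of $Y$, and put $W_j(y)=\sum_if_{ij}(y_i)$. Fix $I\subset\{1,\dots,p\}$. For $j\in I$ and $u=\pm1$, let
\[
A_{j,u}=\{y\in E:\ uW_j(y)\ge x,\ \ |Z_j(y)|\ge|Z_{j'}(y)|+h\text{ for all }j'\in I\setminus\{j\}\}.
\]
We first show that
\begin{equation}\label{eq:toptwo}
\sum_{j\in I}\sum_{u=\pm1}\Psi(A_{j,u})\le4e^{-xh/5}.
\end{equation}
By inner regularity we may replace the $A_{j,u}$ by compact subsets, which makes the sets below measurable.

Let $y\in A_{j,u}$ and $y'\in A_{j',u'}$ with $j\ne j'$. The function $|Z_j|-|Z_{j'}|$ changes by at least $2h$ between $y$ and $y'$, so $d(y,y')\ge h$. Hence the sets
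\[
O_j=\{y:\ d(y,A_{j,1}\cup A_{j,-1})<h/2\}\qquad(j\in I)
\]
are disjoint.

Fix $j$ and $u$, put $\theta=h/4$, and let $Q=\bigotimes_iQ_i$ with
\[
dQ_i=\frac{e^{\theta uf_{ij}}}{\ave e^{\theta uf_{ij}(Y_i)}}\,d\Psi_i .
\]
By Hoeffding's lemma, $dQ/d\Psi\ge e^{\theta x-\theta^2/2}$ on $A_{j,u}$. By Jensen's inequality, $Q_i\le e^{\theta c_i}\Psi_i$. We can therefore write $\Psi_i=e^{-\theta c_i}Q_i+(1-e^{-\theta c_i})R_i$ with a probability measure $R_i$.

Draw a point from $Q$. Independently for each $i$, with probability $1-e^{-\theta c_i}\le\theta c_i$, replace its $i$th coordinate by a draw from $R_i$. The new point has law $\Psi$. Whatever the starting point, the expected distance moved is at most $\theta\sum_ic_i^2\le h/4$. The distance is thus below $h/2$ with probability at least $1/2$. It follows that
\[
\Psi(O_j)\ge\tfrac12Q(A_{j,u})\ge\tfrac12e^{\theta x-\theta^2/2}\,\Psi(A_{j,u}).
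\]
Since $h\le x$, we have $\theta x-\theta^2/2\ge7xh/32\ge xh/5$. Summing over $j$ and $u$ proves \eqref{eq:toptwo}.

Now choose $I$ at random, independently of $Y$, by retaining each index independently with probability $1/(2k)$. Let $y$ lie in the event of the theorem, and rank the indices by $|Z_j(y)|$. With probability
\[
\frac{k}{2k}\Big(1-\frac1{2k}\Big)^{2k-2}\ge\frac1{2e},
\]
exactly one of the first $2k-1$ indices is retained and it is among the first $k$. In that case $y$ lies in some $A_{j,u}$. Averaging \eqref{eq:toptwo} over $I$ bounds the probability in the theorem by $8e\cdot e^{-xh/5}\le22e^{-xh/5}$.
\end{proof}

\subsection{Three lemmas}

Put $K_1=2K^2$, $M=\lceil1+16K_1^2/\kappa^2\rceil$ and $m_*=2MS$. Let
\[
\xi_i=-\rho_i'(0),\qquad\zeta_j=\frac1n\sum_i\xi_i\tilde x_{ij},\qquad z=g(\bo).
\]
By (A-1) and (A-2), $|\ave\xi_i|\le Kr$, and so $|\ave\zeta_j|\le K^2r$. Denote by $z_{(1)}\ge z_{(2)}\ge\cdots$ the ordered values of $|z_j|$, $j\notin J$, and define $\zeta_{(k)}$ in the same way.

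Let $R=C_1\sqrt S\,\delta$ for a large constant $C_1$. Let $\Theta$ be the set of $\beta$ that have at most $S$ non-zero entries outside $J$ and satisfy $\|\beta-\bs\|\le R$.

\begin{lemma}\label{lem:good}
Suppose that Assumption \ref{ass} holds and $r\le3\delta$. There is a Borel set $E$ of samples, of probability at least $1-C/P$, on which the following hold.
\begin{enumerate}
\item[(a)] If $\nu(\beta)\le S$, $\|\beta\|_\infty\le n$ and $nL(\beta)\le nL(\bs)+aS$, then $\beta\in\Theta$.
\item[(b)] If $\beta\in\Theta$, $\|v\|=1$ and $\nu(v)\le m_*+2S$, then $\mu+\kappa/2\le v^\top\nabla^2L(\beta)v\le K_1$.
\item[(c)] The oracle estimator is unique and lies in $\Theta$. We have $z_J=0$ and $|z_j-\zeta_j|\le CS\delta^2$ for $j\notin J$. Moreover,
\[
\max\{z_{(1)},\|\bo-\bs\|_\infty\}\le K^2r+C\sqrt{(\log P)/n}+CS\delta^2\le C_2\delta,
\]
where $C_2$ does not depend on $C_1$.
\item[(d)] If $y,y'\in E$ differ in $q$ coordinates, then $\|z(y)-z(y')\|_\infty\le3K^2q/n$.
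\end{enumerate}
\end{lemma}

\begin{proof}
Write $u=\beta-\bs$ and $t_i=x_i^\top u$. If $\nu(u)\le2S$ and $\|u\|\le R$, then
\begin{equation}\label{eq:t}
\max_i|t_i|\le K\sqrt{2S}\,R=O(S\delta)=o(1).
\end{equation}

(a) Put $U_i=\rho_i(t_i)-\rho_i(0)$ and $V(u)=\sum_i\min(t_i^2,1)$. Consider all $u$ with $\nu(u)\le2S$ and $\|u\|_\infty\le2n$. In the convex case, restrict further to $\|u\|\le R$. On this set $|U_i|\le2K\min(|t_i|,1)$, so (A-2) gives
\[
\sum_i\ave U_i\ge\kappa V/2-2Kr\sqrt{nV},\qquad\sum_i\Var\,U_i\le4K^2V .
\]
At most $(5n^4P)^{2S}\le P^{12S}$ points of the set have all coordinates in $n^{-3}\mathbb Z$. Rounding towards zero onto this grid changes $\sum_iU_i$ and $V$ by $o(1)$. By Bernstein's inequality and a union bound over the grid, with probability at least $1-1/P$ we have, throughout the set,
\[
\sum_iU_i\ge\frac{\kappa V}2-2Kr\sqrt{nV}-C\sqrt{VS\log P}-CS\log P\ge\frac{\kappa V}4-CSn\delta^2 .
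\]
Since $a\le n\delta^2$, the inequality $\sum_iU_i\le aS$ implies $V\le CSn\delta^2$, with $C$ independent of $C_1$.

Suppose that $\beta$ satisfies the hypothesis of (a) but $\|u\|>R$, and put $u'=Ru/\|u\|$. In the bounded case, $V(u')\le V(u)$. In the convex case, $u'$ inherits the inequality $\sum_iU_i\le aS$. In both cases $V(u')\le CSn\delta^2$. But \eqref{eq:t} gives $V(u')=\|Xu'\|^2\ge n\kappa R^2/K$, which is a contradiction for large $C_1$.

(b) We have $|\ave\rho_i''(0)-w_i|\le2Kr$. By Hoeffding's inequality, with probability at least $1-C/P$, for all $j,k$ and for both $\hat x=x$ and $\hat x=\tilde x$,
\begin{equation}\label{eq:entry}
\Big|\frac1n\sum_i\{\rho_i''(0)-w_i\}\hat x_{ij}x_{ik}\Big|\le C\delta,\qquad|\zeta_j-\ave\zeta_j|\le C\sqrt{\frac{\log P}n}.
\end{equation}
Let $E$ be the set on which \eqref{eq:entry} and the grid inequalities in (a) hold. For $\beta\in\Theta$,
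\[
|v^\top\{\nabla^2L(\beta)-D\}v|\le C\delta\|v\|_1^2+K\max_i|t_i|\cdot n^{-1}\|Xv\|^2=O(S\delta).
\]
This proves (b). We also record a consequence of \eqref{eq:entry}, the bound $|\rho_i''(t_i)-\rho_i''(0)|\le K|t_i|$ and the Cauchy--Schwarz inequality. For $\beta\in\Theta$, any $j$ and any index set $T$ with $|T|\le S$,
\begin{equation}\label{eq:row}
\Big\|\frac1n\sum_i\{\rho_i''(t_i)-w_i\}\hat x_{ij}x_{iT}\Big\|\le C\sqrt S\,\delta+K^3R\le C\sqrt S\,\delta .
\end{equation}

(c) By (a), every minimizer defining $\bo$ lies in $\Theta$. By (b) it is unique. It satisfies $\|\bo\|_\infty<n$, so $z_J=0$. Define
\[
F_j(\beta)=-\frac1n\sum_i\rho_i'(t_i)\tilde x_{ij}.
\]
Then $F_j(\bs)=\zeta_j$. Because $z_J=0$, we also have $F_j(\bo)=z_j$ for every $j$. By \eqref{eq:orth} and \eqref{eq:row}, for $\beta,\beta'\in\Theta$ supported in $J$,
\begin{equation}\label{eq:F}
|F_j(\beta)-F_j(\beta')+\beta_j-\beta_j'|\le C\sqrt S\,\delta\,\|\beta-\beta'\| .
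\end{equation}
Taking $\beta=\bo$ and $\beta'=\bs$ gives $|z_j+\bo_j-\bs_j-\zeta_j|\le CS\delta^2=o(\delta)$ for all $j$. With \eqref{eq:entry}, this proves (c).

(d) Let primes refer to the sample $y'$. The gradients $\nabla_JL$ and $\nabla_JL'$ differ everywhere by at most $2K^2\sqrt s\,q/n$ in norm. By (b), $\|\bo-\beta^{\circ\prime}\|\le C\sqrt S\,q/n$. For $j\notin J$, \eqref{eq:F} now gives
\begin{align*}
|z_j-z_j'|&\le|F_j(\bo)-F_j(\beta^{\circ\prime})|+|F_j(\beta^{\circ\prime})-F_j'(\beta^{\circ\prime})|\\
&\le(CS\delta+2K^2)\,q/n\le3K^2q/n.\qedhere
\end{align*}
\end{proof}

We enlarge $C_1$, if necessary, so that $C_1\ge C_2(1+8/\kappa)$. On $E$, the set $\Theta$ then contains every vector within distance $8C_2\delta/\kappa$ of $\bo$ that has at most one non-zero entry outside $J$. Put $\bo_{\min}=\min_{j\in J}|\bo_j|$. For $C_0$ large, Lemma \ref{lem:good}(c) gives, on $E$,
\begin{equation}\label{eq:bmin}
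\bo_{\min}\ge b(1+16K_1/\kappa)\,z_{(1)},\qquad n\kappa(\bo_{\min})^2\ge8a .
\end{equation}
In particular, $\bo$ has support $J$ and is stationary for $\lambda=\bo_{\min}/b$. Hence $\bo\in\mathcal C$.

The next lemma shows that many scores are large, whatever the outliers do.

\begin{lemma}\label{lem:level}
Under the conditions of Lemma \ref{lem:good}, there is a constant $c_1>0$ such that $\zeta_{(m_*)}\ge c_1\sqrt{(\log P)/n}$ with probability at least $1-2P^{-c}$.
\end{lemma}

\begin{proof}
We use Sudakov minoration for Bernoulli processes \cite[Chapter 6]{tal}. Suppose that $\tau_1,\dots,\tau_N\in\mathbb R^n$ satisfy $\|\tau_j-\tau_k\|\ge u$ for $j\ne k$ and $\|\tau_j\|_\infty\le v$. If $\varepsilon$ is a vector of independent random signs, then
\[
\ave\max_j\varepsilon^\top\tau_j\ge c\min(u\sqrt{\log N},\,u^2/v)
\]
for a universal constant $c>0$.

Since $S=o(\sqrt n)$ and $P\ge n$, we can divide $J^c$ into $2m_*$ groups of nearly equal size, each with at least $\sqrt P$ elements. For a group $I$, let $T_I=\sqrt n\max_{j\in I}|\zeta_j|$. Let $\xi_i'$ be independent copies of the $\xi_i$. Symmetrization and Jensen's inequality give
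\[
2\ave T_I\ge\ave\max_{j\in I}\Big|\frac1{\sqrt n}\sum_i\varepsilon_i|\xi_i-\xi_i'|\tilde x_{ij}\Big|\ge\ave\max_{j\in I}|\varepsilon^\top\tau_j|,
\]
where $\tau_j$ has entries $n^{-1/2}\tilde x_{ij}\,\ave|\xi_i-\xi_i'|$.

We have $\ave|\xi_i-\xi_i'|\ge\Var(\xi_i)/K\ge\kappa/(2K)$. For distinct $j,k\notin J$, the vector $(\tilde x_{ij}-\tilde x_{ik})_i$ equals $Xv$ for some $v$ with $\nu(v)\le s+2$ and $\|v\|\ge1$. By (A-3), the $\tau_j$ are therefore separated by a positive constant. Also $\|\tau_j\|_\infty\le2K^2/\sqrt n$. Since $\log P=o(n)$, we obtain $\ave T_I\ge2c_1\sqrt{\log P}$ for some $c_1>0$.

Changing one response changes $T_I$ by at most $2K^2/\sqrt n$. McDiarmid's inequality gives $\prob(T_I<c_1\sqrt{\log P})\le P^{-c}$. By Markov's inequality, with probability at least $1-2P^{-c}$ this happens in at most $m_*$ groups. Each of the other groups supplies one large score.
\end{proof}

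The last lemma is deterministic. It turns the crowding of the scores into a bound that holds for all $\lambda$ at once.

\begin{lemma}\label{lem:det}
Suppose that Lemma \ref{lem:good}(b) and \eqref{eq:bmin} hold, with $\bo\in\Theta$ and $z_J=0$. Suppose also that
\begin{equation}\label{eq:crowd}
z_{(k)}-z_{(2k)}\le h\qquad\text{for }k=1,2,4,\dots\text{ with }2k\le m_* .
\end{equation}
There is a constant $C_3$, depending only on $K$ and $\kappa$, such that if $C_3\,n\,z_{(1)}h\le a$, then every $\beta\in\mathcal C\cap\Theta$ satisfies
\[
\IC(\beta)-\IC(\bo)\ge n\kappa\|\beta-\bo\|^2/8 .
\]
\end{lemma}

\begin{proof}
Let $\beta$ be stationary for $\lambda$. Put $\Delta=\beta-\bo$, $N=\{j\notin J:\beta_j\ne0\}$ and $k=|N|$. The segment from $\bo$ to $\beta$ lies in $\Theta$. Let $H$ be the average of $\nabla^2L$ over it, so that $g(\beta)=z-H\Delta$. Lemma \ref{lem:good}(b) gives
\begin{equation}\label{eq:H}
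\Delta^\top H\Delta\ge(\mu+\kappa/2)\|\Delta\|^2,\qquad\|(H\Delta)_T\|\le K_1\|\Delta\|\quad\text{if }|T|\le m_* .
\end{equation}
It also gives
\begin{equation}\label{eq:taylor}
L(\beta)-L(\bo)\ge\frac\kappa4\|\Delta\|^2-z_{(1)}\|\Delta_N\|_1 .
\end{equation}
Since $p_\lambda'(t)\ge\lambda-\mu t$, stationarity implies
\begin{equation}\label{eq:N}
g_N(\beta)^\top\Delta_N\ge\lambda\|\Delta_N\|_1-\mu\|\Delta_N\|^2 .
\end{equation}

\emph{The case $\lambda>\bo_{\min}/b$.} By \eqref{eq:H}, \eqref{eq:N} and $\mu\le K_1$,
\[
(\lambda-z_{(1)})\|\Delta_N\|_1\le2K_1\|\Delta\|^2 .
\]
By \eqref{eq:bmin}, $\lambda-z_{(1)}\ge16K_1z_{(1)}/\kappa$. Hence $z_{(1)}\|\Delta_N\|_1\le\kappa\|\Delta\|^2/8$.

\emph{The case $\lambda\le\bo_{\min}/b$.} For $j\in J$ we have $p_\lambda'(|\bo_j|)=0$, and therefore $|g_j(\beta)|\le p_\lambda'(|\beta_j|)\le\mu|\Delta_j|$. With \eqref{eq:N}, this yields
\[
(z-H\Delta)^\top\Delta\ge\lambda\|\Delta_N\|_1-\mu\|\Delta\|^2 .
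\]
By \eqref{eq:H}, $\frac\kappa2\|\Delta\|^2\le\sum_{j\in N}(|z_j|-\lambda)|\Delta_j|$. It follows that
\begin{equation}\label{eq:up}
\frac\kappa2\|\Delta\|\le\Big\{\sum_{i\le k}(z_{(i)}-\lambda)_+^2\Big\}^{1/2}.
\end{equation}
If $k=0$, then $\Delta=0$. Otherwise let $m$ be the power of two in $[Mk,2Mk)$, so that $m\le m_*$. At least $m-k$ of the $m$ largest scores have indices outside $N$. For each such index, \eqref{eq:kkt} gives $|z_j|-\lambda\le|(H\Delta)_j|$. Thus $\sqrt{m-k}\,(z_{(m)}-\lambda)_+\le K_1\|\Delta\|$, and by the choice of $M$,
\[
\sqrt k\,(z_{(m)}-\lambda)_+\le\frac\kappa4\|\Delta\| .
\]
By \eqref{eq:crowd}, $z_{(i)}-z_{(m)}\le h\log_2(2m/i)$ for $i\le k$. Applying the triangle inequality in \eqref{eq:up}, we get
\[
\frac\kappa4\|\Delta\|\le h\Big\{\sum_{i\le k}\log_2^2\frac{4Mk}{i}\Big\}^{1/2}\le h\sqrt k\,\Big\{\int_0^1\log_2^2\frac{4M}{u}\,du\Big\}^{1/2}.
\]
Hence $\|\Delta_N\|_1\le\sqrt k\,\|\Delta\|\le C_3hk/2$ for a suitable constant $C_3$.

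In both cases, \eqref{eq:taylor} gives
\[
2n\{L(\beta)-L(\bo)\}\ge\frac{n\kappa}4\|\Delta\|^2-C_3nz_{(1)}hk\ge\frac{n\kappa}4\|\Delta\|^2-ak .
\]
Suppose that $\beta$ omits $q$ variables of $J$. Then $\nu(\beta)-s=k-q$, and $n\kappa\|\Delta\|^2/8\ge aq$ by \eqref{eq:bmin}. Adding $a(k-q)$ to both sides completes the proof.
\end{proof}

\subsection{Consistency}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
The first assertion follows from Lemma \ref{lem:good} and the remark after \eqref{eq:bmin}. Since $a\le\log P$, Lemmas \ref{lem:good}(c) and \ref{lem:level} give $nz_{(1)}^2\ge c\log P$ with probability tending to one. If $|z_j|=z_{(1)}$, then Lemma \ref{lem:good}(b) gives $L(\bo+z_je_j/K_1)\le L(\bo)-z_{(1)}^2/(2K_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $c_0\le1$ and work on $E$. We know that $\bo\in\mathcal C$ and that it has support $J$. By Lemma \ref{lem:good}(a), a candidate outside $\Theta$ satisfies
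\[
\IC(\beta)>2nL(\bs)+2aS>\IC(\bo).
\]
By Lemma \ref{lem:det}, it remains to verify \eqref{eq:crowd} for some $h$ with $C_3nz_{(1)}h\le a$. Let $C_4\ge1$ be a large constant.

\emph{The case $a\ge C_4\log P$.} Take $h=z_{(1)}$, for which \eqref{eq:crowd} is trivial. Here $n\delta^2\le2a$, so Lemma \ref{lem:good}(c) gives
\[
nz_{(1)}^2\le C\{c_0^2+1/C_4+o(1)\}\,a .
\]
This is at most $a/C_3$ if $C_4$ is large and $c_0$ is small. We fix $C_4$ accordingly.

\emph{The case $a<C_4\log P$.} Here $\delta\le\sqrt{(1+C_4)(\log P)/n}$. Apply Theorem \ref{thm:gap} to the indices $j\notin J$, with all weights equal to $n^{-1/2}$ and
\[
Z_j=\frac{\sqrt n\,z_j}{3K^2},\qquad f_{ij}=\frac{(\xi_i-\ave\xi_i)\tilde x_{ij}}{3K^2\sqrt n},\qquad B=\frac{\sqrt n}{3K^2}\Big(\max_{j\notin J}|\ave\zeta_j|+CS\delta^2\Big).
\]
Its hypotheses hold by Lemma \ref{lem:good}(c) and (d). Recall that $|\ave\zeta_j|\le K^2c_0\delta$. After decreasing $c_0$, Lemmas \ref{lem:good}(c) and \ref{lem:level} show that, outside an event of probability at most $CP^{-c}$,
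\begin{equation}\label{eq:margin}
Z_{(m_*)}\ge B+x,\qquad\text{where }x=c_2\sqrt{\log P}
\end{equation}
and $c_2=c_1/(6K^2)$.

Put $h=c_3a/\sqrt{n\log P}$ and $h'=\sqrt n\,h/(3K^2)$. For a small constant $c_3$, we have both $C_3nz_{(1)}h\le a$ and $h'\le x$. For each $k$ with $2k\le m_*$, Theorem \ref{thm:gap} gives
\[
\prob\{Y\in E,\ \eqref{eq:margin}\text{ holds},\ z_{(k)}-z_{(2k)}\ge h\}\le22e^{-xh'/5}\le22e^{-ca}.
\]
Condition \eqref{eq:crowd} involves at most $\log_2m_*\le C\log(2S)$ values of $k$. A union bound completes the proof.
\end{proof}

Corollary \ref{cor} follows because $\delta_n\asymp n^{-(1-l)/2}$ for both criteria.

\begin{proof}[Proof of Proposition \ref{prop:ls}]
Here $\nabla^2L=D$ everywhere, so the proof of Lemma \ref{lem:det} applies to all of $\mathcal C$. We have exactly $\xi_i=\epsilon_i$, $z_j=\zeta_j$ for $j\notin J$, and $\bo_j-\bs_j=\zeta_j$ for $j\in J$.

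In Lemma \ref{lem:level}, the lower bound on $\ave T_I$ remains valid, since $\ave|\epsilon_i-\epsilon_i'|$ is a positive constant. The Efron--Stein inequality gives $\Var\,T_I\le K^2\sigma^2$. Using Chebyshev's inequality in place of McDiarmid's, the conclusion of that lemma holds with probability $1-O(1/\log P)$.

With probability tending to one, $\sum_i\epsilon_i^2\le2n\sigma^2$. Condition on magnitudes $|\epsilon_i|$ with this property. The signs remain independent and symmetric. Hoeffding's inequality gives $\max_j|\zeta_j|\le C\sqrt{(\log P)/n}$ with probability at least $1-1/P$, and hence \eqref{eq:bmin}. Theorem \ref{thm:gap} applies to the signs, with weights $|\epsilon_i|/(\sigma\sqrt{2n})$, with $Z_j=\sqrt n\,\zeta_j/(\sqrt2K\sigma)$ and with $B=0$. The two cases in the proof of Theorem \ref{thm:main} now apply with these constants.
\end{proof}

\subsection{Breakdown}

An $r'$-contamination is also an $r$-contamination for every $r\ge r'$, since we may mix $\Xi_i$ with $G_i$. We use this in both proofs below.

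\begin{proof}[Proof of Theorem \ref{thm:converse}]
We dominate several normal densities by one envelope, a standard device for lower bounds under contamination (see \cite{cgr,dgkpx}). Let $\phi_\sigma$ be the $\mathrm N(0,\sigma^2)$ density, and put $\tau=KC_0\delta$. Define
\[
f(y)=(1-r')\max_{|t|\le\tau}\phi_\sigma(y-t),\qquad\frac1{1-r'}=1+2\tau\phi_\sigma(0).
\]
Then $f$ is a symmetric probability density, $r'\le\tau/\sigma\le r$, and $r'\to0$.

Let $\beta'=\bs+C_0\delta e_j$, and let $Y_i$ have density $f(y-x_i^\top\beta')$. Since $|x_i^\top(\beta'-\bs)|\le\tau$, this density dominates both $(1-r')\phi_\sigma(y-x_i^\top\bs)$ and $(1-r')\phi_\sigma(y-x_i^\top\beta')$. It is thus an $r$-contamination of both normal models. This proves the second paragraph of the theorem.

We may also regard the data as an \emph{uncontaminated} sample with coefficient vector $\beta'$ and error density $f$. We check Assumption \ref{ass} for this description.

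Write the error law as $(1-r')\mathrm N(0,\sigma^2)+r'\Xi$, where $\Xi$ is symmetric. Under $\Xi$ the score has mean zero, so the mean increment of the loss is at most $2K\min(t^2,1)$ in absolute value. Hence (A-2) holds with $\kappa/2$. The matrix $D$ is multiplied by a scalar $1+o(1)$, so (A-3) also holds with $\kappa/2$.

For (A-4), put $\tilde D_{kk'}=D_{kk'}-D_{kJ}D_{JJ}^{-1}D_{Jk'}$. When $J$ is enlarged to $J\cup\{j\}$, block inversion replaces $\tilde x_{ik}$, up to a factor $1+o(1)$, by
\[
\begin{cases}
\tilde x_{ij}/\tilde D_{jj}&(k=j),\\
\tilde x_{ik}-(D_{JJ}^{-1}D_{Jj})_k\,\tilde x_{ij}/\tilde D_{jj}&(k\in J),\\
\tilde x_{ik}-\tilde D_{kj}\,\tilde x_{ij}/\tilde D_{jj}&(\text{otherwise}).
\end{cases}
\]
By (A-3), these are bounded by a constant depending only on $K$ and $\kappa$. We may therefore take $C_0$ large enough to serve for the new constants too, and then $\beta'$ satisfies (A-5). Theorem \ref{thm:main}, applied with contamination rate zero, shows that $J\cup\{j\}$ is selected with probability tending to one.
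\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Here $D=wX^\top X/n$. Since $S\varrho\to0$ and $w>\mu$, diagonal dominance gives (A-3) and (A-4). It also gives
\begin{equation}\label{eq:close}
\max_i\max_{j\notin J}|\tilde x_{ij}-x_{ij}|\le\frac{s\varrho}{1-s\varrho}=o(1).
\end{equation}
The score $\xi_i$ is a positive constant times $u_ie^{-\alpha u_i^2/2}$, where $u_i=(Y_i-x_i^\top\bs)/\sigma$. Let $\omega^2$ be its variance under $G_i$. Let $\bar\psi$ be its maximum, which is attained at $u_i=\alpha^{-1/2}$. Direct calculation gives $\omega/\bar\psi=\sqrt{e\alpha}\,(1+2\alpha)^{-3/4}$. Hence
\[
r_n^\ast\,\bar\psi=\ell,\qquad\text{where }\ell=\omega\sqrt{2(\log P)/n}\asymp\delta .
\]
In (b) we may take $r=(1+\eta)r_n^\ast$. Then $r\le3\delta$ in both parts, so Lemma \ref{lem:good} applies and $\max_{j\notin J}|z_j-\zeta_j|=o(\ell)$ on $E$. Since $r\to0$, we have $\Var\,\xi_i=\omega^2+o(1)$. By \eqref{eq:close}, the variables $\sqrt n\,\zeta_j$, $j\notin J$, have variances $\omega^2+o(1)$ and covariances $o(1)$, uniformly.

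(a) By \eqref{eq:close}, $\max_{j\notin J}|\ave\zeta_j|\le\{1-\eta+o(1)\}\ell$. It suffices to show that
\begin{equation}\label{eq:sharplevel}
\prob\{\zeta_{(m_*)}\ge(1-\eta/2)\ell\}\to1 .
\end{equation}
Indeed, \eqref{eq:margin} then holds with probability tending to one, for a constant $c_2>0$ depending on $\eta$. The rest of the proof of Theorem \ref{thm:main} is unchanged.

Let $W_j=\pm\sqrt n(\zeta_j-\ave\zeta_j)$, taking the plus sign exactly when $\ave\zeta_j\ge0$. Then $W_j\le\sqrt n|\zeta_j|$. Put $y=(1-\eta/4)\sqrt n\,\ell$ and $\chi=(1-\eta/4)^2<1$.

We use Kolmogorov's lower exponential bound \cite[Lemma 8.1]{lt}. For a sum $W$ of independent centered variables bounded by $b_n$, with total variance $V$, it gives $\prob(W\ge y)\ge\exp[-\{1+o(1)\}y^2/(2V)]$ when $y^2/V\to\infty$ and $yb_n/V\to0$. Together with Bernstein's inequality, it yields, uniformly in $j\ne k$,
\[
\prob(W_j\ge y)\ge P^{-\chi-o(1)},\qquad\prob(W_j+W_k\ge2y)\le P^{-2\chi+o(1)} .
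\]
Each group $I$ in Lemma \ref{lem:level} has size $P^{1-o(1)}$, because $\log n=o(\log P)$. The count $N_I=\#\{j\in I:W_j\ge y\}$ therefore satisfies $\ave N_I\to\infty$ and
\[
\prob(N_I>0)\ge(\ave N_I)^2/\ave N_I^2\ge P^{-o(1)} .
\]
By McDiarmid's inequality, $\max_{j\in I}W_j$ has sub-Gaussian deviations with a bounded variance factor. The last display thus forces $\ave\max_{j\in I}W_j\ge y-o(\sqrt{\log P})$. Applying McDiarmid's inequality again, we get $\max_{j\in I}|\zeta_j|\ge(1-\eta/2)\ell$ with probability tending to one. Markov's inequality over the $2m_*$ groups gives \eqref{eq:sharplevel}.

(b) Fix $j\notin J$, and let $\Xi_i$ be the point mass at $x_i^\top\bs+x_{ij}\sigma/\sqrt\alpha$. Then $\ave\xi_i=r\bar\psi x_{ij}$. By \eqref{eq:close},
\[
\ave\zeta_k=(1+\eta)\,\ell\,[1\{k=j\}+o(1)]\qquad(k\notin J).
\]
By Bernstein's inequality, with probability tending to one the sample lies in $E$ and
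\[
z_j\ge(1+3\eta/4)\ell,\qquad\max_{k\ne j}|z_k|\le(1+\eta/4)\ell .
\]
Work on this event, and put $\lambda=(1+\eta/2)\ell$.

Let $\hat\beta$ minimize $L(\beta)+p_\lambda(|\beta_j|)$ over the vectors supported in $J\cup\{j\}$ with $\|\beta-\bo\|\le8z_j/\kappa$. This ball lies in $\Theta$. On its boundary the objective exceeds $L(\bo)$, by the Taylor bound \eqref{eq:taylor}. So $\hat\beta$ is an interior minimizer. Hence $g_J(\hat\beta)=0$, and \eqref{eq:kkt} holds in coordinate $j$.

For $k\in J$ and $C_0$ large,
\[
|\hat\beta_k|\ge(C_0-C_2-8C_2/\kappa)\delta\ge bC_2\delta\ge b\lambda ,
\]
so \eqref{eq:kkt} holds on $J$. For $k\notin J\cup\{j\}$, \eqref{eq:row} gives
\[
|g_k(\hat\beta)-z_k|\le C\sqrt S\,(\varrho+\delta)\,\|\hat\beta-\bo\|=o(\ell),
\]
so $|g_k(\hat\beta)|\le\lambda$. Thus $\hat\beta\in\mathcal C$.

Comparing $\hat\beta$ with $\bo+(z_j-\lambda)e_j/K_1$, and using $0\le p_\lambda(t)\le\lambda t$, we obtain
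\[
L(\hat\beta)\le L(\bo)-\frac{(z_j-\lambda)^2}{2K_1}.
\]
Therefore $\IC(\hat\beta)-\IC(\bo)\le a-c\eta^2\log P<0$. Every candidate with support $J$ has criterion value at least $\IC(\bo)$, so $J$ is not selected.
\end{proof}

\end{document}
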